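# Harmonic Thresholds for Reload Cost Spanning Trees

Claude

*Autonomous unpublished manuscript*

**The reload cost spanning tree problem (RCSTP) asks for a spanning tree of an edge-colored graph that minimizes the cost of the color changes on its routes. Gamvros, Gouveia, and Raghavan proved it NP-complete already for a single source and unit reload costs. We determine exactly how well this case can be approximated for every fixed number $q\ge2$ of colors. Let $D$ be the total demand and $H_q$ the $q$th harmonic number. A deterministic polynomial algorithm finds a tree of cost at most $H_{q-1}\,\mathrm{OPT}+(H_q-1)D$. Unless P=NP, neither coefficient can be lowered, however large the other is made. The same expression gives the exact worst-case gap of the directed linear programming relaxation. We then turn to unit demands between all pairs of nodes, assuming P≠NP. With unit reload costs, the best approximation ratio lies between $2q(H_q-1)/(q-1)$ and $2H_{q-1}$; these bounds differ by less than 2 and coincide for $q=2$. With arbitrarily many colors and node-independent metric reload costs, it is $\Theta(\log n)$ on $n$-node graphs. For the minimum diameter variant with $q$ colors and unit reload costs, it is exactly $2(q-1)$.**

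**Keywords:** reload costs; spanning trees; approximation algorithms; hardness of approximation; linear programming relaxations

## 1. INTRODUCTION

A message that passes from a fiber link to a satellite link has to be converted, and a container that passes from a ship to a train has to be lifted. Such reload costs arise at the nodes of a network and depend on which technologies or carriers meet there. When the network must be a tree, each node has only one way back to a given source. Routes that would each be cheap on their own then compete for the nodes they share. Our subject is the price of this competition, and how much of it an efficient algorithm can avoid.

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes whose edges have colors in $\{1,\dots,q\}$, where $q\ge 2$. A path pays $\rho(a,c)\ge0$ whenever an edge of color $a$ is followed by an edge of color $c$. For a spanning tree $T$, let $R_T(s,t)$ be the cost of its $s$–$t$ path. Given nonnegative demands $d_{st}$, the RCSTP of Gamvros, Gouveia, and Raghavan [10] is to minimize $\sum_{s,t}d_{st}R_T(s,t)$. We denote the optimum by OPT. Except in Subsection 5.2, we assume *unit reload costs*: $\rho(a,c)=1$ for $a\ne c$, and $\rho(c,c)=0$. Deleting a closed subwalk from a walk then never increases its cost.

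In the *single-source* problem, each node $v\ne r$ has a demand $d_v$ from a root $r$, and $D=\sum_v d_v$. Let $\mathrm{dist}(r,v)$ be the least cost of an $r$–$v$ path in $G$. Then $\mathrm{SP}=\sum_v d_v\,\mathrm{dist}(r,v)$ is a lower bound on OPT. In the *all-pairs* problem, we take $d_{st}=1$ for every ordered pair of distinct nodes. Throughout,

$$H_m=1+\tfrac12+\dots+\tfrac1m,\qquad h=H_{q-1},\qquad g=H_q-1 .$$

It is shown in [10] that deciding whether a single-source instance with unit reload costs has $\mathrm{OPT}=0$ is NP-complete. This excludes every purely multiplicative guarantee. It does not say how many reloads per unit of demand an efficient algorithm must accept. Our main result answers that question for every fixed $q$. Assuming P≠NP,

$$\text{cost}\le\alpha\,\mathrm{OPT}+\beta D\ \text{ is achievable in polynomial time}\iff \alpha\ge H_{q-1}\ \text{ and }\ \beta\ge H_q-1 .$$

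The reduction in [10] also does not cover the all-pairs problem with unit demands and unit reload costs, on which its computational study concentrates. There, a tree of cost zero is simply a monochromatic spanning tree. Heuristics for the RCSTP are given in [13, 14], but we know of no earlier hardness proof or approximation guarantee for this case.

Reload costs were introduced by Wirth and Steffan [15], who studied spanning trees of minimum diameter and proved lower bounds on their approximability. Further hardness results for that problem are due to Galbiati [8] and Baste et al. [2]. Amaldi et al. [1] treat paths, tours, flows, and single-source trees. The changeover cost problem of [9, 11] is related, but it charges each color change once, regardless of the demand passing through it.

The closest algorithmic work is that of Chen, Hathcock, Hershkowitz, and Ravi [4]. Given $k$ terminals with monochromatic paths to a root, they construct an arborescence in which every terminal changes color at most $2\log_{4/3}k$ times. A binary tree shows that the order of this bound is best possible. Applied to shortest paths, their theorem already gives an additive error of $O(D\log n)$, so in Subsection 3.4 only the constant is new. Their bound is in terms of $k$ rather than $q$, and their lower bound concerns the existence of good trees rather than the difficulty of finding them.

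Several of our tools have known origins. The gadget of Subsection 2.1 follows the disjoint paths reduction of Even et al. [6]. Placing a two-path gadget at every pairwise crossing is an idea of Guruswami et al. [12]. Our harmonic sums, and the sequence of excluded colors behind the lower bound, come from uniform task systems [3] and randomized paging [7]. Random priorities are used in a similar way in Cohen's least-element lists [5]. The passage from one source to all pairs adapts an argument of Wong [16].

Section 2 proves the hardness results, and Section 3 gives the matching algorithm. Section 4 determines the worst-case gap of the directed relaxation proposed in [10]. Section 5 treats the all-pairs problem, metric reload costs, and the diameter objective. Section 6 lists what remains open.

## 2. COMPLEXITY OF APPROXIMATING THE RCSTP

We transform a 3-SAT formula $\Phi$ in which each clause has two or three literals. By adding clauses $x\vee\bar x$, we may assume that every variable occurs with both signs. The basic component is a crossing that two colors can pass simultaneously only when $\Phi$ is satisfiable.

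### 2.1. A Crossing Gadget

For colors $a<c$, the gadget has one *shared node* for each occurrence of a literal in $\Phi$. Its edges form two halves.

- The half of color $a$ has a start node and a finish node for each variable. They are joined by two paths, one through the positive occurrences of the variable and one through its negative occurrences.
- The half of color $c$ has a start node and a finish node for each clause. They are joined by one two-edge path through each occurrence in the clause.

We call each such bundle of parallel paths a *diamond*. Within each half, the diamonds are chained by single edges, from the finish of one to the start of the next. A *traversal* of a half is a path in it from its first node to its last.

A traversal of the first half visits all occurrences of one literal of each variable. Declare these literals false. A traversal of the second half visits one occurrence in each clause, and it avoids the first traversal exactly when these occurrences are all true. Hence node-disjoint traversals exist if and only if $\Phi$ is satisfiable.

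When they exist, attach every unvisited true occurrence to the start node of its clause. This partitions the nodes of the gadget into two monochromatic trees, each containing a traversal.

### 2.2. Plans and Their Graphs

A *plan* is a rooted tree whose vertices are called *stages*. Each stage $B$ has a nonempty set $S(B)$ of colors. For each child $B'$ of $B$, one of the following holds:

1. $S(B')\subset S(B)$;
2. $|S(B)|=1$ and $S(B')\cap S(B)=\emptyset$, in which case the step is a *restart*.

The *phase* of a stage is the number of restarts between it and the top stage.

The graph of a plan has a root $r$ and, for each stage $B$, a new gadget for every pair of colors in $S(B)$. For $c\in S(B)$, the *wire* $W(B,c)$ chains together the $|S(B)|-1$ halves of color $c$ and ends in a path with at least one node, called its *tail*. All edges of the wire have color $c$.

An *entry edge* of color $c$ joins the first node of $W(B,c)$ to the rest of the graph. At the top stage, its other end is $r$. Otherwise, its other end is a tail node, reserved for this edge, of the parent's wire of color $c$. After a restart, the parent's only wire is used instead. Tails may be lengthened at will. The graph is simple, and every node other than $r$ has degree at most four.

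Suppose that $\Phi$ is satisfiable. Take the two trees in every gadget, together with all edges outside gadgets. The result is a spanning tree whose root paths change color only at restarts. Thus

$$R_T(r,v)=\text{the phase of the stage containing }v. \tag{2.1}$$

Now suppose that $\Phi$ is unsatisfiable. Let $T$ be any spanning tree, directed away from $r$. Call $c\in S(B)$ *open at $B$* if $T$ contains a directed path of color $c$ that begins with the entry edge of $W(B,c)$ and ends at the first node of its tail. Such a path traverses every half on the wire.

Each node has only one entering edge in $T$. Two open colors would therefore give node-disjoint traversals of their common gadget. So at most one color is open at $B$.

Let $V(B)$ consist of the nodes of $B$ and of its descendant stages, and put

$$\mu(B)=\min_{v\in V(B)}R_T(r,v).$$

For a child $B'$ we have $\mu(B')\ge\mu(B)$, since $V(B')\subset V(B)$. Suppose that equality holds, and let $v\in V(B')$ attain $\mu(B')$. Let $u$ be the first node of $V(B)$ on the path from $r$ to $v$. The path reaches $u$ by an entry edge of $B$, say of color $c$. Since $R_T(r,u)\ge\mu(B)=R_T(r,v)$, the path has color $c$ from that edge onward.

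This part of the path contains an entry edge of $B'$, so $c\in S(B')$. It can leave $W(B,c)$ in color $c$ only through the tail, so $c$ is open at $B$. We have shown that

$$\mu(B')\ge\mu(B)+1\quad\text{unless } S(B')\text{ contains a color that is open at }B. \tag{2.2}$$

In particular, $\mu$ increases at every restart.

### 2.3. A Fixed Number of Colors

Fix $q$ and an integer $k\ge0$. In the *harmonic plan*, the top stage has all $q$ colors. A stage with color set $S$, where $|S|\ge2$, has one child with set $S\setminus\{c\}$ for each $c\in S$. A stage with a single color and phase less than $k$ has one child, which has the other $q-1$ colors.

Assume that $\Phi$ is unsatisfiable, and descend through the plan by choosing children uniformly at random. By (2.2), a step from a stage with $m\ge2$ colors increases $\mu$ with probability at least $1/m$. The descent to a single-color stage of phase 0 therefore gains at least $H_q-1=g$ in expectation. Each further phase gains 1 at the restart and at least $H_{q-1}-1$ afterward. All single-color stages of a given phase are equally likely to be visited. Consequently,

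$$\text{the average of }\mu\text{ over the single-color stages of phase }j\text{ is at least } g+jh. \tag{2.3}$$

Let $\sigma\ge0$ be rational, and put $k=\lceil\sigma\rceil$ and $\theta=k-\sigma\in[0,1)$. The plan has constant size, so its graph initially has $N=O(|\Phi|)$ nodes other than $r$. We lengthen tails until there are $D$ such nodes, and give each of them demand 1:

- Add $\theta D$ nodes, divided equally among the single-color stages of phase $k-1$. We choose $D$ so that this is possible. If $k=0$, then $\theta=0$ and nothing is added.
- Add $(1-\theta)D-N$ nodes, divided as equally as possible among the single-color stages of phase $k$.

If $\Phi$ is satisfiable, (2.1) gives

$$\mathrm{OPT}\le(k-1)\theta D+k(1-\theta)D=\sigma D.$$

Otherwise we apply (2.3), discarding fewer than $N$ added nodes to make the second division exact. This gives

$$\mathrm{OPT}\ge\theta D\,\bigl(g+(k-1)h\bigr)+\bigl((1-\theta)D-2N\bigr)(g+kh)=(h\sigma+g)D-2N(g+kh).$$

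Taking $D$ to be a sufficiently large constant multiple of $N$ proves the following.

**Proposition 2.1.** *Fix $q\ge2$, a rational $\sigma\ge0$, and $\varepsilon>0$. For the single-source RCSTP with $q$ colors and unit reload costs, it is NP-hard to distinguish*

$$\mathrm{OPT}\le\sigma D\qquad\text{from}\qquad \mathrm{OPT}\ge(H_{q-1}\,\sigma+H_q-1-\varepsilon)D .$$

*This holds with unit demands, on simple graphs in which every node other than the root has degree at most four.*

### 2.4. An Unrestricted Number of Colors

When $q$ may grow, we need a smaller plan. Let $q=2^L$. In the *binary plan*, the top stage has all colors, and every stage with more than one color divides them equally between two children. There are no restarts, so $\mathrm{OPT}=0$ when $\Phi$ is satisfiable. Otherwise, at most one of the two children contains an open color. By (2.2), the average of $\mu$ over the $q$ leaves is then at least $L/2$.

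At depth $i$ there are $2^i$ stages, each with fewer than $4^{L-i}$ gadgets. The graph therefore has $N=O(q^2|\Phi|)$ nodes other than $r$. Fix an integer $K$, let $q$ be the least power of two that is at least $|\Phi|^K$, and add $\lceil KN/q\rceil$ nodes to the tail of each leaf. The construction is polynomial, and $n=O(Kq^{2+1/K})$.

With unit demands, the added nodes carry at least a fraction $K/(K+1)$ of the demand. In the unsatisfiable case,

$$\frac{\mathrm{OPT}}{D}\ge\frac{K}{K+1}\cdot\frac L2\ge\frac{K}{K+1}\cdot\frac{\log_2n-O(\log K)}{4+2/K}.$$

Choosing $K$ large gives the next statement.

**Proposition 2.2.** *Fix $\varepsilon>0$. For the single-source RCSTP with unit reload costs, unit demands, and an unrestricted number of colors, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge(\frac14-\varepsilon)D\log_2n$.*

## 3. CONSTRUCTING A TREE BY RETIRING COLORS

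Our algorithms begin with several candidate parent edges at each node and withdraw them in batches. Demand is moved only when its current node loses its last candidate. We describe the procedure abstractly because it is used with three different choices of batches.

### 3.1. The Retirement Procedure

Let $U\subseteq V$ be a nonempty *root set*. Every node outside $U$ carries one or more *labels*, and the nodes of $U$ carry none. A node $v$ carrying label $\ell$ has a designated incident edge $e_\ell(v)$. We require that following the designated edges of $\ell$ always leads eventually to a node that does not carry $\ell$. Such a node is an *exit* of $\ell$.

Labels are retired one at a time. The order must be such that every exit of a label lies in $U$ or carries a label retired later. The *owner* of $v$ is the last of its labels to be retired, and $v$ takes its owner's designated edge as parent edge.

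The parent of a node owned by $\ell$ either carries $\ell$ or is an exit of $\ell$. So it lies in $U$, or it is owned by $\ell$ or by a later label. A cycle of parent edges would thus have a single owner, which is impossible. The parent edges therefore form a forest rooted at $U$. The path from $v$ to $U$ divides into *runs*, the maximal stretches of parent edges with the same owner. Let $M(v)$ be the number of runs.

To count runs, place a token at $v$. When the last unretired label of its current node is retired, the token *moves*. It follows the edges of that label until it reaches $U$ or a node with an unretired label. Each move covers exactly one run, and the token's position depends only on the retirements made so far. The key fact is:

(∗) *At any step, there is at most one label whose retirement would move a given token. If the next label is uniform among $m$ candidates, the token moves with probability at most $1/m$.*

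### 3.2. The Bound for $q$ Colors

A *segment* of a path is a maximal monochromatic subpath. Let the *level* $\lambda(v)$ be the least number of segments in a path from $v$ to $U$, with $\lambda=0$ on $U$. Levels can be computed by breadth-first search over the monochromatic components. Two nodes joined by a monochromatic path differ in level by at most one.

A node $v$ of level $j\ge1$ carries the label $(j,c)$ if a path of color $c$ joins it to a node of level $j-1$. Its designated edge is the first edge of such a path with the fewest edges. Every node outside $U$ has a label, as the first segment of an optimal path shows.

The other end of the designated edge has level $j-1$ or $j$. In the second case it carries $(j,c)$ and has a shorter such path. So the requirements of Subsection 3.1 hold, and all exits of $(j,c)$ have level $j-1$. Moreover,

$$\text{an exit of }(j,c)\text{ does not carry }(j-1,c). \tag{3.1}$$

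Otherwise, a walk of color $c$ would join level $j$ to level $j-2$.

We retire the labels level by level, starting with the largest level. At level $j$, the colors are retired in an order $\pi_j(1),\dots,\pi_j(q)$. The order at the largest level is uniformly random. Each subsequent order satisfies

$$\pi_{j-1}(1)=\pi_j(q) \tag{3.2}$$

and is otherwise uniformly random. By symmetry, each $\pi_j$ on its own is uniformly distributed.

Consider the token of a node $v\notin U$. It can move only at levels $j\le\lambda(v)$. Let $M_{j,i}$ indicate that it moves at step $i$ of level $j$. We separate three kinds of steps.

- *The first step of level $\lambda(v)$.* Here $M_{\lambda(v),1}$ equals the indicator $I_v$ that $(\lambda(v),\pi_{\lambda(v)}(1))$ is the only label of $v$. Its expectation is at most $1/q$.
- *Steps $2\le i\le q-1$.* Given the past, the color retired is uniform among $q-i+1$ colors. By (∗), these steps contribute at most $\sum_{m=2}^{q-1}1/m=h-1$ per level in expectation.
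- *The last step of a level and the first step of the next.* A token that moves at step $q$ of level $j\ge2$ stops at an exit of $(j,\pi_j(q))$. By (3.1) and (3.2), it does not move at the next step. Hence $M_{j,q}+M_{j-1,1}\le1$. At the end, $M_{1,q}\le1$.

Adding these contributions gives

$$M(v)\le I_v+\lambda(v)+\sum_{j=1}^{\lambda(v)}\sum_{i=2}^{q-1}M_{j,i},\qquad\text{so}\qquad \mathbb E\,M(v)\le h\lambda(v)+\frac1q. \tag{3.3}$$

Suppose now that $U$ is the node set of a connected component of the edges of one color $c_0$. Then no node carries $(1,c_0)$. So $M_{1,q}=0$ whenever $\pi_1(q)=c_0$, and we may subtract the indicator $J$ of this event from the first bound in (3.3). Since $\mathbb E J=1/q$, we obtain in this case

$$\mathbb E\,M(v)\le h\lambda(v). \tag{3.4}$$

### 3.3. Removing the Randomness

Give the nodes nonnegative weights, and form the weighted sum of the first bound in (3.3), with $J$ subtracted where applicable. After any initial sequence of retirements, define an estimate of this sum as follows. Each $M_{j,i}$ that is already determined keeps its value. Each other $M_{j,i}$ is replaced by $1/(q-i+1)$. The indicators $I_v$ and $J$ are replaced by their conditional expectations.

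These conditional expectations can be computed exactly in polynomial time. Indeed, the last color of the current level is uniform among its unretired colors. The last color of each later level is uniform among the $q-1$ colors different from the last color of the preceding level. By (3.2), these colors determine all the indicators still in question. Only powers of a $q\times q$ rational matrix are needed.

By (∗), the estimate does not increase in expectation at any step. We can therefore always choose a permitted next color for which it does not increase. This yields a deterministic algorithm that attains any prescribed nonnegative weighted sum of the bounds (3.3), or of the bounds (3.4).

For the single-source problem, take $U=\{r\}$ and use the demands as weights. Runs are monochromatic, so $R_T(r,v)\le M(v)-1$. Also $\lambda(v)=\mathrm{dist}(r,v)+1$ and $h+1/q-1=g$. The tree therefore costs at most $h\,\mathrm{SP}+gD$.

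Conversely, suppose that a polynomial algorithm guarantees cost at most $\alpha\,\mathrm{OPT}+\beta D$, with $\alpha,\beta\ge0$. Unless P=NP, Proposition 2.1 forces $\alpha\sigma+\beta\ge h\sigma+g$ for every rational $\sigma\ge0$. Taking $\sigma=0$ gives $\beta\ge g$, and letting $\sigma$ grow gives $\alpha\ge h$. This completes the proof of our main result.

**Proposition 3.1.** *For the single-source RCSTP with $q\ge2$ colors, unit reload costs, and arbitrary nonnegative demands, a deterministic polynomial algorithm finds a tree of cost at most*

$$H_{q-1}\,\mathrm{SP}+(H_q-1)D\ \le\ H_{q-1}\,\mathrm{OPT}+(H_q-1)D .$$

*Unless P=NP, for no fixed $q$ does a polynomial algorithm guarantee cost at most $\alpha\,\mathrm{OPT}+\beta D$ with $\alpha<H_{q-1}$ or with $\beta<H_q-1$, even for unit demands.*

For example, the optimal guarantee is $\mathrm{OPT}+\frac12D$ for two colors and $\frac32\mathrm{OPT}+\frac56D$ for three.

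### 3.4. A Bound Independent of the Number of Colors

Keep $U=\{r\}$. For each $t\ne r$, construct a path $P_t$ to $r$ by following one label of Subsection 3.2 from $t$ to an exit, then one label of that exit, and so on. Along $P_t$ the level never increases, and the color changes only at a node where the level has just dropped.

Now introduce a new set of labels, one for each $t\ne r$. The nodes of $P_t$ other than $r$ carry label $t$, with the next edge of $P_t$ as designated edge. The only exit is $r$, so any order of retirement is allowed. At each step, retire the label that moves the least demand. By (∗), at most $D/m$ is moved when $m$ labels remain. Hence $\sum_v d_vM(v)\le H_{n-1}D$.

On the tree path from $v$ to $r$, a reload at an interior node requires either that a new run starts there or that the level has just dropped. The former happens $M(v)-1$ times, and the latter at most $\lambda(v)-1=\mathrm{dist}(r,v)$ times. Together with Proposition 2.2, this gives the following.

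**Proposition 3.2.** *For the single-source RCSTP with unit reload costs and any number of colors, a tree of cost at most $\mathrm{SP}+(H_{n-1}-1)D$ can be found in polynomial time. Unless P=NP, the best additive error achievable in polynomial time is $\Theta(D\log n)$.*

## 4. QUALITY OF THE LINEAR PROGRAMMING RELAXATION

The directed single-source model of [10, Section 6.1] assigns a value $x_a\ge0$ to each orientation $a$ of an edge. The values entering each node other than $r$ sum to 1. For each destination $v$, one unit of flow is sent from $r$ to $v$ within the capacities $x$. Reloads are priced by routing this flow in the colored graph, which has one copy of each node per incident color. The directed line graph of [10] can be used instead, and the argument below applies to both choices. Let LP denote the value of the relaxation.

Each flow decomposes into walks from $r$ to $v$ and cycles. Every such walk costs at least $\mathrm{dist}(r,v)$, so $\mathrm{SP}\le\mathrm{LP}$. Proposition 3.1 then gives $\mathrm{OPT}\le h\,\mathrm{LP}+gD$.

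For the reverse direction, apply the construction of Subsection 2.3 to the unsatisfiable formula consisting of all four two-literal clauses on two variables. Every diamond now has exactly two branches. Orient the wires from their entry edges toward the ends of their tails, and orient each entry edge into its wire. Put $x=1/2$ on the arcs of diamonds, $x=1$ on the other forward arcs, and $x=0$ on all backward arcs. Shared nodes and finish nodes have two entering arcs of value $1/2$. Every other node except $r$ has one entering arc of value 1. So the indegree equations hold.

For a destination $v$, choose uniformly one of the wires containing it; there are two if $v$ is shared, and one otherwise. Travel from $r$ through the sequence of wires leading to the chosen one, and continue along it to $v$. In each diamond that is crossed completely, take a uniformly random branch. A diamond is crossed only in part when $v$ is one of its shared nodes, and then its wire was chosen with probability $1/2$.

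Thus every diamond arc is used with probability at most $1/2$, and the average of these paths is a feasible flow. The cost of each path is the phase of $v$. The calculation in Subsection 2.3 gives $\mathrm{LP}\le\sigma D$, while the lower bound on OPT proved there still applies. No complexity assumption is involved.

**Proposition 4.1.** *With $q\ge2$ colors and unit reload costs, every single-source instance satisfies $\mathrm{OPT}\le H_{q-1}\mathrm{LP}+(H_q-1)D$. For every rational $\sigma\ge0$ and every $\varepsilon>0$, some such instance with unit demands has*

$$\mathrm{LP}\le\sigma D\qquad\text{and}\qquad\mathrm{OPT}\ge(H_{q-1}\sigma+H_q-1-\varepsilon)D .$$

By Proposition 2.1, no lower bound computable in polynomial time satisfies an inequality of this form with a smaller coefficient, unless P=NP.

## 5. VARIANTS OF THE PROBLEM

### 5.1. The All-Pairs Version

We first reduce all pairs to a single source. For a node $r$ and a color $c$, let $\delta_{r,c}(v)$ be the least cost of an $r$–$v$ path when it is also charged $\rho(c,a)$ for the color $a$ of its first edge.

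Let $T^*$ be an optimal tree. Choose $r$ so that each component of $T^*-r$ has at most $n/2$ nodes. For $v\ne r$, let $c_v$ be the first color on the path from $r$ to $v$ in $T^*$.

The ordered pairs whose path contains $r$ pay $R_{T^*}(r,v)$ at least $n$ times for each $v$. In addition, each ordered pair $s,v\ne r$ in different components pays $\rho(c_s,c_v)$ at $r$. For pairs in the same component, $\rho(c_s,c_v)=0$. Hence

$$\mathrm{OPT}\ge\sum_{s\ne r}\sum_{v\ne r}\bigl(R_{T^*}(r,v)+\rho(c_s,c_v)\bigr).$$

By averaging over $s$, some color $c$ of an edge at $r$ satisfies

$$(n-1)\sum_{v\ne r}\delta_{r,c}(v)\le\mathrm{OPT}. \tag{5.1}$$

This argument uses only that $\rho$ is symmetric, nonnegative, and zero on the diagonal. Our algorithms try all pairs $(r,c)$ and return the best tree found.

For unit reload costs, let $U$ be the node set of the component of color $c$ containing $r$. Then $\lambda(v)\le\delta_{r,c}(v)$, because a first segment of color $c$ lies within $U$. Construct the forest of Subsection 3.3 with equal weights, so that $\sum_vM(v)\le h\sum_v\lambda(v)$. Complete it with a spanning tree of $U$ of color $c$.

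The walk from $s$ to $U$, across $U$, and out to $t$ has at most $M(s)+M(t)+1$ segments. Therefore

$$R_T(s,t)\le M(s)+M(t). \tag{5.2}$$

Summing over ordered pairs and using (5.1), the tree costs at most $2h\,\mathrm{OPT}$.

For the lower bound, take $m$ copies of the graph in Proposition 2.1 with $\sigma=0$, and identify their roots. Suppose that $\Phi$ is satisfiable. The trees of (2.1) then combine into $q$ monochromatic trees that share only $r$. If these contain $n_1,\dots,n_q$ nodes other than $r$, the cost is

$$(n-1)^2-\sum_cn_c^2\le(1-1/q)(n-1)^2 .$$

Suppose that $\Phi$ is unsatisfiable. Any spanning tree $T$ restricts to a spanning tree of each copy. Nodes $s,t$ in different copies pay at least $R_T(r,s)+R_T(r,t)$, so $T$ costs at least

$$2(1-1/m)(n-1)\sum_vR_T(r,v)\ge2(1-1/m)(g-\varepsilon)(n-1)^2 .$$

Taking $m$ large and $\varepsilon$ small gives the following.

**Proposition 5.1.** *The all-pairs RCSTP with unit demands, unit reload costs, and $q\ge2$ colors has a polynomial $2H_{q-1}$-approximation algorithm. For fixed $q$, it is NP-hard to approximate within any constant less than $2q(H_q-1)/(q-1)$.*

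The two bounds differ by $2-2H_{q-1}/(q-1)<2$. The threshold is thus exactly 2 for two colors and is $2\ln q+O(1)$ in general.

### 5.2. Metric Reload Costs

Now let $\rho$ be any nonnegative rational cost function that is the same at every node, symmetric, zero on the diagonal, and obeys the triangle inequality. We call such costs *metric*. The cost of a walk is the length of its color sequence under $\rho$, and passing to a subsequence cannot increase this length.

Fix $(r,c)$ satisfying (5.1), and write $\delta=\delta_{r,c}$. A shortest path computation in the line graph, followed by the deletion of closed subwalks, gives a path $P_t$ attaining $\delta(t)$ for each $t\ne r$. Use these paths as labels, as in Subsection 3.4.

For each integer $i$, put label $t$ in group $i$ if $2^{i-1}<\delta(t)\le2^i$. Retire the groups in decreasing order of $i$, and retire the labels with $\delta(t)=0$ last. Within a group, always retire the label that moves the fewest tokens.

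Node $v$ carries label $v$, so all runs of its token belong to $v$ or to later labels. Only the $N_i$ tokens with $\delta(v)>2^{i-1}$ can therefore move during group $i$. By (∗), they make at most $H_{n-1}N_i$ moves in that group.

Define the *anchored cost* of a walk as the length of its color sequence after $c$ is added at both ends. It is subadditive under concatenation, by the triangle inequality. A subpath of $P_t$ has anchored cost at most $2\delta(t)$. Indeed, reading it away from $r$, its color sequence preceded by $c$ has length at most $\delta(t)$, and returning to $c$ costs no more than that.

Let $A(v)$ be the anchored cost of the tree path from $v$ to $r$, with $A(r)=0$. Summing over runs gives

$$\sum_vA(v)\le H_{n-1}\sum_i2^{i+1}N_i\le8H_{n-1}\sum_v\delta(v).$$

We also have $R_T(s,t)\le A(s)+A(t)$. By (5.1), the tree costs at most $16H_{n-1}\mathrm{OPT}$.

For the lower bound, repeat the argument with $m$ copies from Subsection 5.1, using the graph of Proposition 2.2. The two cases now have cost at most $(n-1)^2$ and at least $(\frac12-\varepsilon)(n-1)^2\log_2n$, for suitable constants $m$ and $K$.

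**Proposition 5.2.** *The all-pairs RCSTP with unit demands, metric reload costs, and any number of colors has a polynomial $16H_{n-1}$-approximation algorithm. For every $\varepsilon>0$, it is NP-hard to approximate within $(\frac12-\varepsilon)\log_2n$, even with unit reload costs.*

### 5.3. The Diameter Objective

We return to unit reload costs and minimize $\max_{s,t}R_T(s,t)$, as in [15]. Let $\Delta$ be the optimum. Choose $r$ to be a leaf of an optimal tree and $c$ the color of its edge; again, all choices can be tried. With $U$ as in Subsection 5.1, every node has $\lambda(v)\le\Delta$.

Choose any orders that satisfy (3.2) and $\pi_1(q)=c$, working upward from level 1. The first bound of (3.3), with $J=1$ subtracted, gives $M(v)\le(q-1)\lambda(v)$. By (5.2), the resulting tree has diameter at most $2(q-1)\Delta$.

For the lower bound, identify the roots of two copies of the graph of the harmonic plan with $k=0$. If $\Phi$ is satisfiable, (2.1) gives a tree of diameter at most 1. Otherwise, fix any spanning tree and descend in each copy, always choosing a child that has no color open at its parent. By (2.2), each of the $q-1$ steps increases $\mu$. Each copy thus contains a node at cost at least $q-1$ from $r$, and the diameter is at least $2(q-1)$.

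**Proposition 5.3.** *For fixed $q\ge2$ and unit reload costs, the minimum reload cost diameter spanning tree can be approximated within $2(q-1)$ in polynomial time. It is NP-hard to approximate within any smaller constant.*

## 6. SUMMARY AND CONCLUSIONS

For unit reload costs and each fixed number of colors, we have located the exact boundary of efficient approximation for the single-source RCSTP. An algorithm that uses only shortest path information reaches this boundary, and the directed relaxation of [10] has the same worst-case gap. The same constructions give the exact threshold for the diameter objective with unit reload costs. They also give the order of the threshold for the all-pairs problem with unit demands and metric reload costs.

Three questions remain open. For $q\ge3$, Proposition 5.1 leaves an interval of length less than 2; for three colors, the all-pairs threshold lies between $5/2$ and 3. The leading constants of the logarithmic bounds in Propositions 3.2 and 5.2 are not determined. Finally, we have given no guarantee for arbitrary demands between many sources. Such a guarantee must contain an additive term unless P=NP, since that problem includes the single-source case.
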